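\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fGIG}{\mathrm{fGIG}}
\newcommand{\dd}{\mathrm d}
\newcommand{\calV}{\mathcal V}
\newcommand{\calW}{\mathcal W}
\newcommand{\calQ}{\mathcal Q}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{span}

\begin{document}
\title{Factorization into free positive operators\\
and the extended Matsumoto--Yor property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that a product $XY$ of two free, positive, invertible and nonscalar
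elements of a tracial von Neumann algebra has only one factorization of this
kind, up to scalars, apart from two families of exceptions. Either both laws
are supported on two points, or both are free generalized inverse Gaussian laws
with the same shape parameter, in a parameter range larger than the usual one.
In these cases there is exactly one further factorization, unless the two laws
are dilations of each other. For the usual free GIG laws it is the one given by
the extended Matsumoto--Yor property of Nasu and Sakuma. The proof rests on a
determinantal formula that decides when $XY$ and $YX$ have the same
$*$-distribution. We also continue the extended Matsumoto--Yor property to
negative parameters and find the sharp threshold for positive invertible
variables.
\end{abstract}

\section{Introduction}

The extended Matsumoto--Yor property of \citet{CroydonSasada} replaces two
independent generalized inverse Gaussian (GIG) variables by two others that are
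again independent and have the same product. \citet{LetacWesolowski} carried it
over to positive definite matrices. From this \citet{NasuSakuma} derived a free
version, which generalizes the free Matsumoto--Yor property of
\citet{Szpojankowski}. Converse theorems are known in the scalar case
\citep{LetacWesolowski}, for matrices with smooth positive densities
\citep{LetacPiccioniWesolowski}, and for the original free property
\citep{Szpojankowski,Swieca}. Each of them starts from a given transformation
and identifies the laws.

We ask how far the free property can be extended when neither the
transformation nor the laws are prescribed. We keep only the requirement that
the product of the pair is unchanged as an operator, and we find all solutions
among positive invertible elements. Besides rescalings and the pairs of Nasu
and Sakuma, there are only pairs of two-point laws and a continuation of the
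free GIG family to an explicit range of nonpositive parameters. Thus the
product determines both the laws and the map. This rigidity is noncommutative,
since two commuting factors can always be interchanged.

The proof first recovers $X$ and $Y$ from $XY$ and one scalar function. This
reduces the problem to deciding when $XY$ and $YX$ have the same
$*$-distribution, which we do by computing a trace of four resolvents. The
theorem of Nasu and Sakuma is used for the existence statement. In the last
section we obtain the sharp range of their two parameters, and we show that
uniqueness fails if positivity or invertibility is dropped.

\section{The factorization theorem}

Throughout, $\mathcal A$ is a von Neumann algebra with unit $I$ and a faithful
normal tracial state $\varphi$. All operators are bounded, and $W^*(T)$ is the
von Neumann algebra generated by $T$. A \emph{free factorization} of $T$ is a
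pair $(X,Y)$ of free, positive, invertible and nonscalar elements of
$\mathcal A$ with $XY=T$. The pairs $(cX,Y/c)$, $c>0$, are called
\emph{equivalent} to $(X,Y)$. The two factors never commute: after centering
them, $\varphi(XYXY)=0<\varphi(X^2Y^2)$.

Let $\kappa,p,q$ be real numbers. We say that the law $\fGIG(\kappa,p,q)$
exists if there are $0<x_-<x_+$ such that, with $m=\sqrt{x_-x_+}$,
\begin{equation}\label{eq:endpoints}
 1-\kappa+pm-\frac{q(x_-+x_+)}{2m^2}=0,\qquad
 1+\kappa+\frac qm-\frac{p(x_-+x_+)}2=0,
\end{equation}
and the function
\begin{equation}\label{eq:density}
 \frac1{2\pi x^2}\Bigl(px+\frac qm\Bigr)\sqrt{(x-x_-)(x_+-x)}\,
 \mathbf 1_{[x_-,x_+]}(x)
\end{equation}
is nonnegative. This function has integral one (see the proof of
Lemma~\ref{lem:laws}) and is the density of the law. As in
\citet[Remark~2.2]{HasebeSzpojankowski}, put
$\rho=(\sqrt{x_+}-\sqrt{x_-})/(\sqrt{x_+}+\sqrt{x_-})$ and solve
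\eqref{eq:endpoints}:
\begin{equation}\label{eq:pq}
 pm=\frac{(1-\rho^2)(1+\kappa\rho^2)}{2\rho^2},\qquad
 \frac qm=\frac{(1-\rho^2)(1-\kappa\rho^2)}{2\rho^2}.
\end{equation}
The usual range $p,q>0$ is $|\kappa|\rho^2<1$. However, $px_\pm+q/m$ has the
sign of $1\pm\kappa\rho^3$, so \eqref{eq:density} is nonnegative exactly when
$|\kappa|\rho^3\le1$. On this range $4pq=(1-\rho^2)^2(\rho^{-4}-\kappa^2)$ is
strictly decreasing in $\rho$. Hence the law is unique when it exists, and it
exists if and only if $p,q>0$ or
\begin{equation}\label{eq:range}
 4pq\ge-\bigl(|\kappa|^{2/3}-1\bigr)^3
 \quad\text{and either}\quad \kappa>1,\ p>0
 \quad\text{or}\quad \kappa<-1,\ q>0.
\end{equation}
If $X\sim\fGIG(\kappa,p,q)$ and $c>0$, then $cX\sim\fGIG(\kappa,p/c,cq)$. Two
laws with the same $\kappa$ are dilations of each other exactly when they have
the same $\rho$, that is, the same $pq$. For $\kappa=2$, the densities with
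$q<0$ occur as a metastable branch in \citet{TexierMajumdar}.

A \emph{two-point law} is a law whose support is a set $\{x_-,x_+\}$ with
$0<x_-<x_+$. We give it the parameters
\begin{equation}\label{eq:twopoint}
 p=\frac1{x_-+x_+},\qquad q=-\frac{x_-x_+}{x_-+x_+}.
\end{equation}
Call $X$ and $Y$ \emph{matched} if both have two-point laws, or if both have
free GIG laws with the same $\kappa$. Their parameters are then written
$(p_X,q_X)$ and $(p_Y,q_Y)$. Call them \emph{proportional in law} if $X$ has
the law of $cY$ for some $c>0$.

\begin{theorem}\label{thm:main}
Let $(X,Y)$ be a free factorization of $T$. Then $X,Y\in W^*(T)$. There is a
free factorization of $T$ not equivalent to $(X,Y)$ if and only if $X$ and $Y$
are matched and not proportional in law. In that case it is unique up to
equivalence. It has a representative $(X',Y')$ in which $X'$ has the law of
$Y$, $Y'$ has the law of $X$, and
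\begin{equation}\label{eq:second}
 (p_YT+q_XI)X'=(p_XT+q_YI)X.
\end{equation}
The two operators in parentheses are invertible if $p_Xq_X\ne p_Yq_Y$, which is
automatic for free GIG laws that are not dilations of each other.
\end{theorem}

\begin{theorem}\label{thm:star}
Let $X,Y$ be free, positive, invertible and nonscalar. Then $XY$ and $YX$ have
the same $*$-distribution if and only if $X$ and $Y$ are matched or
proportional in law.
\end{theorem}

\begin{remark}\label{rem:known}
After inversion of the second input and the second output,
\citet[Theorem~2.1 and Remark~2.2]{NasuSakuma} reads as follows. Let
$\kappa\in\mathbb R$ and $\alpha,\beta,\gamma_1,\gamma_2>0$, and let $X,Y$ be
free with
\begin{equation}\label{eq:input}
 X\sim\fGIG(\kappa,\alpha\gamma_1,\gamma_2),\qquad
 Y\sim\fGIG(\kappa,\beta\gamma_2,\gamma_1).
\end{equation}
Then the elements
\begin{equation}\label{eq:map}
 U=Y(I+\alpha XY)^{-1}(I+\beta XY),\qquad
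 V=X(I+\beta YX)^{-1}(I+\alpha YX)
\end{equation}
are free, with
\begin{equation}\label{eq:output}
 U\sim\fGIG(\kappa,\alpha\gamma_2,\gamma_1),\qquad
 V\sim\fGIG(\kappa,\beta\gamma_1,\gamma_2).
\end{equation}
Their $\lambda$ is our $-\kappa$. One has $VU=XY$, and
$(X',Y')=(\gamma_1V/\gamma_2,\gamma_2U/\gamma_1)$ satisfies \eqref{eq:second}.
Theorem~\ref{thm:main} makes no assumption on the form of the second
factorization, not even that it lies in the algebra generated by the first.
\end{remark}

\section{Proof by resolvent identities}

Fix a free factorization $(X,Y)$ of $T$, and let $\mu$ be the law of
$P=X^{1/2}YX^{1/2}$. Its support is the spectrum $\sigma(T)$. For
$f\in L^\infty(\mu)$ put $f(T)=X^{1/2}f(P)X^{-1/2}$. The moments of $\mu$ are
$\varphi(T^n)$, and $f\mapsto f(T)$ is the weak$^*$ continuous extension of the
polynomial calculus. Hence $\mu$ and $f(T)$ depend only on $T$, and
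$f(T)\in W^*(T)$.

For $u\notin\sigma(T)$ let $R=(u-XY)^{-1}$ and $S=(u-YX)^{-1}$, so that $RX=XS$
and $YR=SY$. Define functions of $u$ by
\[
 \psi=\varphi(TR),\qquad a=\varphi(RX),\qquad b=\varphi(YR),\qquad
 A=ua,\qquad B=ub.
\]
Let $k(P)$ and $P^{-1}\ell(P)$ be the conditional expectations of $X$ and
$X^{-1}$ onto $W^*(P)$. The functions $k,\ell$ are positive, bounded and
bounded away from zero, and
\begin{equation}\label{eq:cauchy}
 \psi=\int\frac{s\,\mu(\dd s)}{u-s},\qquad
 a=\int\frac{k(s)\,\mu(\dd s)}{u-s},\qquad
 b=\int\frac{\ell(s)\,\mu(\dd s)}{u-s}.
\end{equation}
Up to additive constants, $A$ and $B$ are the Cauchy transforms of $sk\,\dd\mu$
and $s\ell\,\dd\mu$. Unless stated otherwise, $u,u_1,u_2,\dots$ are large
distinct real numbers. For a function $f$ of $u$ we write
\[
 f_i=f(u_i),\qquad f_{ij}=\frac{f_i-f_j}{u_i-u_j}.
\]
The resolvent identity gives $R_iR_j=-R_{ij}$ and $R_iTR_j=-(uR)_{ij}$. Finally,
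$G_X(w)=\varphi((w-X)^{-1})$.

We begin with traces of one and two resolvents. The identities
\eqref{eq:one} are a form of multiplicative subordination \citep{Biane}.
Traces like those in \eqref{eq:two} arise in the study of eigenvector overlaps
\citep{BunBouchaudPotters,NowakTarnowski}. We derive all of them from the
vanishing of the liberation gradient for free pairs \citep{Voiculescu}.

\begin{lemma}\label{lem:two}
One has
\begin{equation}\label{eq:one}
 Ab=Ba=\psi(1+\psi),\qquad
 G_X\Bigl(\frac{1+\psi}b\Bigr)=b,\qquad
 G_Y\Bigl(\frac{1+\psi}a\Bigr)=a,
\end{equation}
and
\begin{equation}\label{eq:two}
 O(1,2):=\varphi(R_1S_2)=-\frac{a_{12}b_{12}}{\psi_{12}},\qquad
 L(1,2):=\varphi(R_1XR_2X)=-\frac{a_{12}A_{12}}{\psi_{12}}.
\end{equation}
\end{lemma}

\begin{proof}
Define $\delta$ on noncommutative polynomials in $X,Y$ by
$\delta X=X\otimes I-I\otimes X$, $\delta Y=0$ and
$\delta(WW')=\delta W\,(I\otimes W')+(W\otimes I)\,\delta W'$. Then
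\begin{equation}\label{eq:liberation}
 (\varphi\otimes\varphi)(\delta W)=0.
\end{equation}
Indeed, it is enough to take for $W$ an alternating product of centered
polynomials in $X$ and in $Y$. Since $\delta f(X)=f(X)\otimes I-I\otimes f(X)$,
each term of $\delta W$ cuts this product into two parts. At least one part is
nonempty, and its trace is zero by freeness. By power series expansion,
\eqref{eq:liberation} extends to products containing resolvents at large
arguments, with
\begin{align*}
 \delta R&=RX\otimes YR-R\otimes(uR-I),\\
 \delta S&=(uS-I)\otimes S-YR\otimes RX,\\
 \delta(RX)&=u\,(RX\otimes S-R\otimes RX).
\end{align*}

Note that $u\varphi(R)=u\varphi(S)=1+\psi$. The choice $W=R$ gives the first
identity in \eqref{eq:one}. The choice $W=YR(w-X)^{-1}$ gives
\[
 (1+\psi-bw)\,\varphi(W)=b\,(G_X(w)-b).
\]
Taking $w=(1+\psi)/b$, which is large, proves the second identity, and the
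third is symmetric. The choices $W=R_1S_2$ and $W=R_1XR_2X$ give
\[
 (a_1-a_2)b_{12}+(\psi_1-\psi_2)O(1,2)=0,\qquad
 (A_1-A_2)a_{12}+(\psi_1-\psi_2)L(1,2)=0.\qedhere
\]
\end{proof}

We note three consequences of \eqref{eq:one}. First, $a,b,\psi$ determine the
laws of $X$ and $Y$, and
\begin{equation}\label{eq:proportional}
 a=cb\quad\Longleftrightarrow\quad X\text{ has the law of }cY.
\end{equation}
Indeed, $a=cb$ gives $G_X(w)=c^{-1}G_Y(w/c)$ for large $w$. For the converse,
$(X,Y)$ and $(cY,X/c)$ have the same joint law.

Second, with $w=(1+\psi)/b$ we have
\begin{equation}\label{eq:w}
 b=G_X(w),\qquad \psi=wb-1=\varphi\bigl(X(w-X)^{-1}\bigr),\qquad
 A=w\psi=\varphi(X)+\varphi\bigl(X^2(w-X)^{-1}\bigr).
\end{equation}
By uniqueness of Cauchy transforms,
\begin{equation}\label{eq:linear}
 c_2A+c_1\psi+c_0b\text{ is constant}
 \quad\Longleftrightarrow\quad c_2X^2+c_1X+c_0I=0.
\end{equation}
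As $X$ is positive and nonscalar, $1,A,b$ are linearly independent. The same
holds for $1,B,a$.

Third, $\sigma(T)$ is infinite. Otherwise, let $e$ be any eigenprojection of
$P$. Comparing double poles in $uab=\psi(1+\psi)$ gives
$\varphi(Xe)\varphi(X^{-1}e)=\varphi(e)^2$. This is equality in the
Cauchy--Schwarz inequality for $X^{1/2}e$ and $X^{-1/2}e$, so $Xe$ is a
multiple of $e$. Then $X$ commutes with $P$ and hence with $Y$, which is
impossible.

The next lemma recovers $X$ from $T$ and $k$. It uses the averaging device of
\citet{SzNagy}.

\begin{lemma}\label{lem:recover}
The limit
$Z=\lim_{t\to\infty}t^{-1}\int_0^te^{irT^*}e^{-irT}\,\dd r$ exists in
$L^2(\varphi)$. It is an invertible element of $W^*(T)$, and $X=k(T)Z^{-1}$.
\end{lemma}

\begin{proof}
The average equals $X^{-1/2}X_tX^{-1/2}$, where
$X_t=t^{-1}\int_0^te^{irP}Xe^{-irP}\,\dd r$. It belongs to $W^*(T)$ and is
uniformly bounded. It therefore suffices to prove $X_t\to k(P)$ in $L^2$, since
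then $Z=X^{-1}k(T)$.

Let $\nu$ be the joint spectral measure of left and right multiplication by $P$
at the vector $X\in L^2$, so that
$\int f(s)g(s')\,\dd\nu=\varphi(Xf(P)Xg(P))$. The conditional expectation of
$X_t$ onto $W^*(P)$ is $k(P)$. Hence
\begin{equation}\label{eq:diagonal}
 \|X_t-k(P)\|_2^2
 =\int\Bigl|\frac1t\int_0^te^{ir(s-s')}\,\dd r\Bigr|^2\dd\nu-\int k^2\,\dd\mu
 \longrightarrow\nu\{s=s'\}-\int k^2\,\dd\mu.
\end{equation}

By analytic continuation, the formula for $L$ in \eqref{eq:two} holds at
$u_1=x+i\varepsilon$, $u_2=x-i\varepsilon$. Put
$\langle f\rangle=\int f(s)|u_1-s|^{-2}\mu(\dd s)$. Two applications of the
Cauchy--Schwarz inequality give, for every $c>0$,
\[
 \int\frac{\dd\nu(s,s')}{(u_1-s)(u_2-s')}
 =\frac{\langle k\rangle\langle sk\rangle}{\langle s\rangle}
 \le\langle k^2/s\rangle^{1/2}\langle sk^2\rangle^{1/2}
 \le\frac12\Bigl\langle k^2\Bigl(\frac cs+\frac sc\Bigr)\Bigr\rangle.
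\]
Choose for $c$ the point of the convex hull of $\sigma(T)$ nearest to $x$,
multiply by $\varepsilon/\pi$, and integrate over $x\in\mathbb R$. The left side
becomes $\int2i\varepsilon(s'-s+2i\varepsilon)^{-1}\dd\nu$, which tends to
$\nu\{s=s'\}$ as $\varepsilon\downarrow0$. The right side tends to
$\int k^2\,\dd\mu$, because the Poisson kernel is an approximate identity. Thus
the limit in \eqref{eq:diagonal} is zero.
\end{proof}

We now come to the main identity. For functions $f,g,h$ of $u$, let $|f,g,h|$
be the $4\times4$ determinant with rows $(1,f_i,g_i,h_i)$, $1\le i\le4$. Put
\[
 \Pi=(u_1-u_2)(u_2-u_3)(u_3-u_4)(u_4-u_1),\qquad
 \Lambda=\varphi(R_1S_2R_3S_4)-\varphi(S_1R_2S_3R_4).
\]

\begin{lemma}\label{lem:four}
One has
\begin{equation}\label{eq:four}
 \Pi\,|\psi,\psi^2,\psi^3|\,\Lambda
 =|A,b,\psi|\,|B,a,\psi^2|-|A,b,\psi^2|\,|B,a,\psi|.
\end{equation}
\end{lemma}

\begin{proof}
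Interchanging $X$ and $Y$ fixes $\psi$ and exchanges $R,a,A$ with $S,b,B$.
Denote this operation by a tilde, and write $[F]^-=F-\widetilde F$.

Put $M(1,2,3)=\varphi(R_1S_2R_3X)$. Mixed moments of free self-adjoint elements
are real, so taking the adjoint shows that $M$ is symmetric in its first two
arguments. In \eqref{eq:liberation} for $W=R_1S_2(R_3X)$, the three factors
contribute, in order,
\begin{gather*}
 -a_1\frac{u_1O(1,2)-u_3O(2,3)}{u_1-u_3}-(1+\psi_1)M(1,2,3)-\varphi(R_1)a_{23},\\
 -\bigl(u_2O(1,2)-\varphi(R_1)\bigr)a_{23}+b_{12}L(2,3),\\
 (1+\psi_3)M(1,2,3)+A_3\frac{O(1,2)-O(2,3)}{u_1-u_3}.
\end{gather*}
Since $A_{13}+u_2a_{23}=u_1a_{13}+A_{23}$, it follows that
\begin{equation}\label{eq:three}
 (\psi_1-\psi_3)M(1,2,3)
 =-(u_1a_{13}+A_{23})O(1,2)+u_3a_{13}O(2,3)+b_{12}L(2,3).
\end{equation}

Next take $W=R_1S_2R_3S_4$. Using $S_4YR_1=YR_4R_1=-S_{14}Y$, we obtain
\[
 (\psi_1-\psi_4)\varphi(W)
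 =-a_{14}\bigl(\widetilde M(2,3,1)-\widetilde M(2,3,4)\bigr)
 +b_{12}M(3,4,2)-b_{34}M(1,2,3)+\Sigma.
\]
Here $\Sigma$ involves only the $u_i$ and traces of products of at most three
resolvents, with no factor $X$ or $Y$. These traces reduce to $\varphi(R_i)$
and $O(i,j)$ by the resolvent identity, so $[\Sigma]^-=0$. Therefore
\begin{equation}\label{eq:theta}
 \begin{gathered}
 (\psi_1-\psi_4)\Lambda=\Theta(1,2,3,4)-\Theta(4,3,2,1),\\
 \Theta(1,2,3,4):=\bigl[b_{14}M(3,2,1)-b_{34}M(1,2,3)\bigr]^-.
 \end{gathered}
\end{equation}
Substituting \eqref{eq:three} and \eqref{eq:two} gives
\begin{equation}\label{eq:E}
 (\psi_1-\psi_3)\Theta(1,2,3,4)
 =\frac{E(1,2,3,4)}{\psi_{12}}+\frac{E(3,2,1,4)}{\psi_{23}},
\end{equation}
where
\begin{align*}
 E=E(1,2,3,4)
 &=\bigl[a_{12}A_{12}b_{23}b_{14}
   +a_{12}b_{12}\bigl(u_1a_{13}(b_{14}-b_{34})-A_{23}b_{34}\bigr)\bigr]^-\\
 &=\bigl[a_{12}A_{12}b_{23}b_{14}
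   +a_{12}b_{12}a_{34}(B_{23}+u_1b_{14})\bigr]^-.
\end{align*}
The second line uses $[a_{13}(b_{14}-b_{34})]^-=[a_{34}b_{14}]^-$, which holds
because the points $(a_{13},b_{13})$, $(a_{14},b_{14})$ and $(a_{34},b_{34})$
are collinear.

We now write $E$ in terms of determinants. From $A_{ij}=a_i+u_ja_{ij}$ and
$B_{ij}=b_i+u_jb_{ij}$ we get
\begin{align*}
 (u_3-u_4)a_{34}&=(A_{23}+u_1a_{14})-(A_{14}+u_2a_{23}),\\
 (u_3-u_4)b_{23}b_{14}&=b_{14}B_{23}-b_{23}B_{14}+b_1b_{23}-b_2b_{14}.
\end{align*}
Consequently,
\begin{equation}\label{eq:E1}
 \begin{aligned}
 (u_3-u_4)E=\bigl[&a_{12}A_{12}(b_{14}B_{23}-b_{23}B_{14}+b_1b_{23}-b_2b_{14})\\
 &+a_{12}b_{12}(A_{23}+u_1a_{14})(B_{14}+u_2b_{23})\bigr]^-.
 \end{aligned}
\end{equation}
Let $d(f,g,h)$ be the $3\times3$ determinant with rows $(f_{ij},g_{ij},h_{ij})$
for $ij=12,23,14$. Expansion along the first row gives
\begin{equation}\label{eq:E2}
 \begin{aligned}
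 d(a,A,b)B_{12}-d(b,B,A)a_{12}
 =\bigl[&a_{12}A_{12}(b_{14}B_{23}-b_{23}B_{14})\\
 &+a_{12}b_{12}A_{23}B_{14}-A_{12}B_{12}a_{23}b_{14}\bigr]^-.
 \end{aligned}
\end{equation}
Since $[A_{23}b_{23}]^-=[a_2b_{23}]^-$ and $[a_{14}B_{14}]^-=-[a_1b_{14}]^-$,
the difference of \eqref{eq:E1} and \eqref{eq:E2} is
\begin{multline*}
 \bigl[(A_{12}B_{12}-u_1u_2a_{12}b_{12})\,a_{23}b_{14}
 +(A_{12}b_1+A_2b_{12})\,a_{12}b_{23}\\
 -(A_{12}b_2+A_1b_{12})\,a_{12}b_{14}\bigr]^-.
\end{multline*}
Each of the three expressions in parentheses equals $(Ab)_{12}$, which is fixed
by the tilde. The difference is therefore $d(u,a,b)(Ab)_{12}$. Row operations
give $|f,g,h|=\Pi\,d(f,g,h)/(u_3-u_4)$, so
\[
 \Pi E(1,2,3,4)=C_{12},\qquad
 C:=|a,A,b|\,B-|b,B,A|\,a+|u,a,b|\,Ab.
\]
In the function $C$ the three determinants are regarded as constants.

The transposition $(13)$ fixes $\Pi$ and changes the sign of $C$. Thus
\eqref{eq:E} says that $\Pi\,\Theta(1,2,3,4)$ is the second divided difference
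of $C$ with respect to $\psi$ at $\psi_1,\psi_2,\psi_3$. The permutation
$(14)(23)$ fixes both $\Pi$ and $C$. By \eqref{eq:theta}, $\Pi\Lambda$ is then
the third divided difference, namely $|\psi,\psi^2,C|/|\psi,\psi^2,\psi^3|$. The
term $Ab=\psi+\psi^2$ does not contribute, so the left side of \eqref{eq:four}
equals
\[
 |A,b,a|\,|\psi,\psi^2,B|-|A,b,B|\,|\psi,\psi^2,a|.
\]
Identify a function $f$ with the vector $(f_2-f_1,f_3-f_1,f_4-f_1)$. Then this
expression and the right side of \eqref{eq:four} both equal
$\det(A\times b,\,B\times a,\,\psi\times\psi^2)$.
\end{proof}

To solve the equation $\Lambda=0$, consider the following three-dimensional
real spaces of analytic functions of large $u$:
\[
 \calV=\Span\{1,A,b\},\qquad \calW=\Span\{1,B,a\},\qquad
 \calQ=\Span\{1,\psi,\psi^2\}.
\]

\begin{lemma}\label{lem:equation}
If the right side of \eqref{eq:four} vanishes identically, then either
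$\calV\cap\calW\cap\calQ$ contains a nonconstant function, or $X$ and $Y$ are
proportional in law.
\end{lemma}

\begin{proof}
Suppose first that $\calV$ contains a nonconstant $f\in\calQ$, and complete
$1,f$ to a basis $1,f,g$ of $\calQ$. The hypothesis becomes
$|A,b,g|\,|B,a,f|\equiv0$. By analyticity, $g\in\calV$ or $f\in\calW$. In the
first case $A$ and $b$ are polynomials in $\psi$ with product $\psi(1+\psi)$,
which makes $1,A,b$ dependent. Hence $f\in\calW$, as required. By symmetry, we
may assume from now on that
\begin{equation}\label{eq:generic}
 \calV\cap\calQ=\calW\cap\calQ=\mathbb R1.
\end{equation}
We claim that $\calV=\calW$.

Choose an interval $J$ on which every nonzero element of $\calV$ or $\calW$ has
at most two zeros, counted with multiplicity. A small interval around a point
where both Wronskians are nonzero will do. Fix distinct $v_1,v_2\in J$, and let
$h\in\calV$ and $g\in\calW$ be nonzero functions vanishing at both points. They
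are unique up to scalars, and $N=h/g$ is analytic and has no zero on $J$.
For $f\in\calQ$ choose, linearly in $f$, functions $\hat f\in f+\calV$ and
$\check f\in f+\calW$ that vanish at $v_1,v_2$. At the points $v_1,v_2,u,u'$,
the determinant $|A,b,f|$ is a fixed nonzero multiple of
$h(u)\hat f(u')-h(u')\hat f(u)$, and similarly for $|B,a,f|$. The hypothesis
thus says that corresponding chords of the plane curves
\[
 \Gamma=\bigl(\hat f/h\bigr)_{f=\psi,\psi^2},\qquad
 \Gamma'=\bigl(\check f/g\bigr)_{f=\psi,\psi^2}
\]
are parallel.

By \eqref{eq:generic}, $\Gamma$ is not contained in a line. Choose $u',u''$ with
$\Gamma(u')\ne\Gamma(u'')$. There are $\theta\in\mathbb R$ and
$\xi\in\mathbb R^2$ such that $\Gamma'-\theta\Gamma-\xi$ vanishes at $u'$ and
$u''$. Its value at $u$ is parallel to both $\Gamma(u)-\Gamma(u')$ and
$\Gamma(u)-\Gamma(u'')$. It therefore vanishes for a dense set of $u$, and hence
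identically. This means that
\begin{equation}\label{eq:homothety}
 N\check f\in\theta\hat f+\mathbb Rh\qquad(f\in\calQ).
\end{equation}

The elements of $\calW+\calQ$ that vanish at $v_1,v_2$ are spanned by $g$ and
the $\check f$, so multiplication by $N$ sends them into $\calV+\calQ$. Fix a
third point $v_3\in J$. Let $\calV_0\subset\calV+\calQ$ and
$\calW_0\subset\calW+\calQ$ consist of the functions vanishing at
$v_1,v_2,v_3$. Both spaces have dimension $5-3=2$, so $N\calW_0=\calV_0$. The
same holds for the multiplier $N'$ built from any other two of the three
points. Multiplication by $N/N'$ then preserves $\calV_0$, so $N/N'$ satisfies a
nontrivial polynomial equation and is constant. The three functions $g$
attached to the three pairs of points form a basis of $\calW$. Hence
$N\calW=\calV$, and \eqref{eq:homothety} gives $(N-\theta)\calQ\subset\calV$.

If $N\not\equiv\theta$, this inclusion is an equality. Write $1,A,b$ as
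$N-\theta$ times $Q_0,Q_1,Q_2\in\calQ$, respectively. Then
$Q_1Q_2=\psi(1+\psi)Q_0^2$, so $Q_0$ has degree at most one in $\psi$. It
follows that $\psi=(N-\theta)\psi Q_0\in\calV$, contrary to \eqref{eq:generic}.
Thus $N$ is constant and $\calV=\calW$.

Now write $a=c_0+c_1A+c_2b$ and $B=c_3+c_4A+c_5b$. By \eqref{eq:cauchy},
\[
 (1-c_1s)k=c_2\ell,\qquad (s-c_5)\ell=c_4sk\qquad\mu\text{-almost everywhere}.
\]
Hence $(1-c_1s)(s-c_5)=c_2c_4s$ on the infinite set $\sigma(T)$. This forces
$c_1=0$, so $a=c_2b$, and \eqref{eq:proportional} completes the proof.
\end{proof}

It remains to identify the laws. For $p,q>0$, the second part of the next lemma
is essentially known \citep{Szpojankowski}; see also \citet[Lemma~3.1]{Swieca}.

\begin{lemma}\label{lem:laws}
The space $\calV$ contains $\psi$ if and only if $X$ has a two-point law, and
then $pA-qb-\psi$ is constant for the parameters \eqref{eq:twopoint}. For real
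$\kappa,p,q$, the function $pA-qb-\psi^2-(1+\kappa)\psi$ is constant if and only
if $\fGIG(\kappa,p,q)$ exists and is the law of $X$. The same statements hold
for $Y$, with $\calW,B,a$ in place of $\calV,A,b$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{eq:linear}. For the second, put
$G=G_X(w)$, $H=pw^2+(1-\kappa)w-q$ and $y=H-2w^2G$. Then
\begin{equation}\label{eq:expansions}
 y=pw^2-(1+\kappa)w+O(1)\ \ (w\to\infty),\qquad
 y=-q+(1-\kappa)w+O(w^2)\ \ (w\to0).
\end{equation}
By \eqref{eq:w}, the condition in the lemma says that $w^2G^2-HG+pw$ is
constant. This function is analytic at zero and bounded at infinity, and
$y^2=H^2+4w^2(w^2G^2-HG)$. The condition is therefore equivalent to $y^2$ being
a polynomial $D$, necessarily real and of degree at most four.

Assume this. Then $G$ is bounded near $\sigma(X)$, and $X$ has the density
$\operatorname{Im}y(x+i0)/(2\pi x^2)$. Thus $\sigma(X)$ is the closure of
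$\{D<0\}$. Since $y$ is analytic off $\sigma(X)$, the zeros of $D$ of odd order
lie in $\sigma(X)$. Denote them by $x_1<\dots<x_{2n}$, where $n\in\{1,2\}$. Then
\[
 y=r(w)\prod_{j=1}^n\sqrt{(w-x_{2j-1})(w-x_{2j})},
\]
where $r$ is a real polynomial of degree at most $2-n$ and each root is
asymptotic to $w$. If $n=2$, the density has opposite signs on the two
intervals, which is impossible. So $n=1$, and \eqref{eq:expansions} is
equivalent to $r(w)=pw+q/m$ together with \eqref{eq:endpoints}. The density is
\eqref{eq:density}.

Conversely, assume \eqref{eq:endpoints} and put
$y=(pw+q/m)\sqrt{(w-x_-)(w-x_+)}$. Then \eqref{eq:expansions} holds, so
$(H-y)/(2w^2)$ is bounded, analytic off $[x_-,x_+]$, and asymptotic to $1/w$.
It is therefore the Cauchy transform of \eqref{eq:density}, which has integral
one, and $y^2$ is a polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}]
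If $XY$ and $YX$ have the same $*$-distribution, then $\Lambda=0$. By
Lemmas~\ref{lem:four} and~\ref{lem:equation}, either $X$ and $Y$ are
proportional in law, or $\calV\cap\calW$ contains $\psi$ or a function
$\psi^2+(1+\kappa)\psi$. In the latter cases $X$ and $Y$ are matched, by
Lemma~\ref{lem:laws}.

The converse is clear if $X$ and $Y$ are proportional in law. For two-point
laws, $W^*(X,Y)$ is generated by two projections. It is then a direct integral
of matrix algebras of size at most two \citep{Halmos}, and $\varphi$ is an
integral of normalized traces. By the Cayley--Hamilton theorem, the trace of a
word in $2\times2$ matrices $T_1,T_2$ is a universal polynomial in $\Tr T_i$,
$\det T_i$ and $\Tr T_1T_2$. These numbers are the same for $(XY,YX)$ and
$(YX,XY)$, which settles this case.

Finally, let $X,Y$ have free GIG laws with the same $\kappa$. If all four
parameters are positive, the laws can be written as \eqref{eq:input}. By
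Remark~\ref{rem:known}, $(\gamma_1V/\gamma_2,\gamma_2U/\gamma_1)$ has the joint
law of $(Y,X)$ and has product $XY$, which proves the assertion. In general, the
difference between a $*$-moment of $XY$ and the same $*$-moment of $YX$ is a
universal polynomial in the moments of $X$ and of $Y$. Evaluate it on the
moments of two functions \eqref{eq:density}, of any sign, with a common $\kappa$
and with $p,q$ given by \eqref{eq:pq}. The result is a real analytic function of
$\kappa$ and the four endpoints, on a connected open subset of $\mathbb R^5$. It
vanishes on the nonempty open set where the four parameters are positive, and
hence everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:recover} gives $X\in W^*(T)$, and so $Y=X^{-1}T\in W^*(T)$. Let
$(X',Y')$ be any free factorization of $T$, with associated functions
$a',b',k'$. The quantities $\psi$, $O$ and $Z$ depend only on $T$. By
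Lemma~\ref{lem:two}, $a'b'=ab$ and $a'_{12}b'_{12}=a_{12}b_{12}$. Hence the two
numbers $a'_1b'_2$ and $a'_2b'_1$ have the same sum and the same product as
$a_1b_2$ and $a_2b_1$, so
\[
 (a'_1b'_2-a_1b_2)(a'_1b'_2-a_2b_1)=0.
\]
Fixing $u_2$ and using analyticity in $u_1$, we find that $a'$ is a positive
multiple of $a$ or of $b$. After passing to an equivalent factorization, either
$a'=a$, or $a'=b$ and $b'=a$. Lemma~\ref{lem:recover} gives $X'=X$ in the first
case and
\begin{equation}\label{eq:candidate}
 X'=\ell(T)Z^{-1}
\end{equation}
in the second. In particular, there are at most two equivalence classes.

In the second case $(X',Y')$ has the joint law of $(Y,X)$ by \eqref{eq:one}, so
$T$ and $T^*$ have the same $*$-distribution. Conversely, suppose that they do.
Then there is a trace-preserving automorphism $\Phi$ of $W^*(T)$ with
$\Phi(T^*)=T$. The pair $(\Phi(Y),\Phi(X))$ is a free factorization of $T$ with
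$a'=\varphi(SY)=b$. By \eqref{eq:candidate}, it is equivalent to $(X,Y)$ exactly
when $\ell/k$ is constant. By \eqref{eq:proportional}, this means that $X$ and
$Y$ are proportional in law. The criterion now follows from
Theorem~\ref{thm:star}.

For matched $X,Y$, Lemma~\ref{lem:laws} shows that $p_XA-q_Xb-p_YB+q_Ya$ is
constant. Thus $(p_Ys+q_X)\ell=(p_Xs+q_Y)k$ almost everywhere, which gives
\eqref{eq:second}. Since $\ell/k$ is bounded above and away from zero, a zero in
$\sigma(T)$ of either linear factor is a zero of both. This is impossible when
$p_Xq_X\ne p_Yq_Y$.
\end{proof}

\section{The extended Matsumoto--Yor property and its limits}

The map \eqref{eq:map} makes sense for real $\alpha,\beta$ whenever the inverses
exist. Theorem~\ref{thm:main} shows how far the result quoted in
Remark~\ref{rem:known} continues.

\begin{proposition}\label{prop:negative}
Let $\alpha\ne\beta$ be real. Let $X,Y$ be free, positive, invertible and
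nonscalar, not both with two-point laws. The following are equivalent.
\begin{enumerate}
 \item The elements $I+\alpha XY$ and $I+\beta XY$ are invertible, and $U,V$ in
 \eqref{eq:map} are positive and free.
 \item The laws of $X,Y$ are given by \eqref{eq:input} for some real
 $\kappa,\gamma_1,\gamma_2$ with $\gamma_1\gamma_2>0$.
\end{enumerate}
In that case $U,V$ have the laws \eqref{eq:output}.
\end{proposition}

\begin{proof}
Under the second condition,
$p_Xq_X=\alpha\gamma_1\gamma_2\ne\beta\gamma_1\gamma_2=p_Yq_Y$.
Theorem~\ref{thm:main} gives the invertibility and a second factorization of
$T=XY$. By \eqref{eq:second}, this factorization is
$(\gamma_1V/\gamma_2,\gamma_2U/\gamma_1)$. The first condition and
\eqref{eq:output} follow.

Under the first condition, $(V,U)$ is a free factorization of $T$; its factors
are nonscalar because $T\ne T^*$. We have $V=g(T)X$ with
$g(s)=(1+\alpha s)/(1+\beta s)$. Since $\sigma(T)$ is infinite, $(V,U)$ is not
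equivalent to $(X,Y)$. Hence $X,Y$ have free GIG laws with the same $\kappa$,
and $g(s)=c(p_Xs+q_Y)/(p_Ys+q_X)$ as rational functions, for some $c>0$. A
nonconstant linear fractional function determines its coefficients up to a
common factor. Thus $p_Xs+q_Y=\gamma_1(1+\alpha s)$ and
$p_Ys+q_X=\gamma_2(1+\beta s)$ with $\gamma_2/\gamma_1=c$.
\end{proof}

Fix $\gamma_1,\gamma_2>0$ and write $\lambda=-\kappa$. By \eqref{eq:range}, the
laws \eqref{eq:input} exist with $\min\{\alpha,\beta\}\le0$ exactly when
\begin{equation}\label{eq:threshold}
 \lambda>1\qquad\text{and}\qquad
 \min\{\alpha,\beta\}\ge-\frac{(\lambda^{2/3}-1)^3}{4\gamma_1\gamma_2}.
\end{equation}
For $\lambda>1$, the free Matsumoto--Yor case $\beta=0$ is therefore an interior
point of the family, and the property holds down to the bound
\eqref{eq:threshold}, inclusive. At that bound one of the densities vanishes at
an endpoint with exponent $3/2$. For negative $\alpha$ or $\beta$ the
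corresponding matrix GIG density is not integrable, so the matrix models of
\citet{NasuSakuma} are not available in this range.

Nasu and Sakuma write their map as a linear combination of $X^{-1}$, $Y^{-1}$
and $(\alpha X+Y)^{-1}$, with $UY=VX$. No further inverse of this form can be
added while keeping that relation. To see this, let $X,Y$ be as in
Proposition~\ref{prop:negative} and put
\[
 U=\sum_{j=1}^nc_j(t_jX+Y)^{-1},\qquad
 V=\sum_{j=1}^nc_j\bigl(X^{-1}-t_j(t_jX+Y)^{-1}\bigr),
\]
with distinct $t_j\ge0$ and nonzero real $c_j$. If $U,V$ are positive,
invertible and free, then $(V^{-1},U)$ and $(X,Y^{-1})$ are free factorizations
of $T=XY^{-1}$. Here $U=Y^{-1}f(T)$ with $f(s)=\sum_jc_j/(1+t_js)$. By
Theorem~\ref{thm:main}, $f$ is constant or linear fractional on the infinite set
$\sigma(T)$. Hence at most one $t_j$ is nonzero.

Finally, neither positivity nor invertibility can be omitted from
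Theorem~\ref{thm:main}. If $X,Y$ are free self-adjoint unitaries of trace zero,
then $T=XY$ is a Haar unitary. Conjugation by $T^n$ fixes $T$ and sends $X$ to
$T^{2n}X$. This gives infinitely many factorizations into free self-adjoint
invertible elements, no two of which differ by a scalar. Next let $X,Y$ be free
projections of traces $1/4$ and $1/8$ in a $\mathrm{II}_1$ factor. The
projections $e=X\wedge(I-Y)$ and $e'=(I-X)\wedge(I-Y)$ are nonzero and
annihilate $T$ on both sides. Conjugation by unitaries of the corner under
$e+e'$ fixes $T$ and gives infinitely many different projections in place of
$X$. We make no assertion about unbounded operators, or about
freeness-preserving maps that change the product.

\begin{thebibliography}{99}
\small

\bibitem[Biane(1998)]{Biane}
P.~Biane. Processes with free increments.
\emph{Math. Z.} 227 (1998), 143--174.

\bibitem[Bun et~al.(2016)]{BunBouchaudPotters}
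J.~Bun, J.-P.~Bouchaud and M.~Potters. On the overlaps between eigenvectors of
correlated random matrices. arXiv:1603.04364, 2016.

\bibitem[Croydon and Sasada(2020)]{CroydonSasada}
D.~A.~Croydon and M.~Sasada. Detailed balance and invariant measures for
discrete KdV- and Toda-type systems. arXiv:2007.06203, 2020.

\bibitem[Halmos(1969)]{Halmos}
P.~R.~Halmos. Two subspaces.
\emph{Trans. Amer. Math. Soc.} 144 (1969), 381--389.

\bibitem[Hasebe and Szpojankowski(2017)]{HasebeSzpojankowski}
T.~Hasebe and K.~Szpojankowski. On free generalized inverse Gaussian
distributions. arXiv:1710.04572, 2017.

\bibitem[Letac et~al.(2026)]{LetacPiccioniWesolowski}
G.~Letac, M.~Piccioni and J.~Weso{\l}owski. GIG random matrices and a
Yang--Baxter extension of the Matsumoto--Yor property. arXiv:2602.12713, 2026.

\bibitem[Letac and Weso{\l}owski(2022)]{LetacWesolowski}
G.~Letac and J.~Weso{\l}owski. About an extension of the Matsumoto--Yor
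property. arXiv:2203.05404, 2022.

\bibitem[Nasu and Sakuma(2026)]{NasuSakuma}
S.~Nasu and N.~Sakuma. An extended Matsumoto--Yor property for free GIG
distributions. arXiv preprint, November 2026.

\bibitem[Nowak and Tarnowski(2018)]{NowakTarnowski}
M.~A.~Nowak and W.~Tarnowski. Probing non-orthogonality of eigenvectors in
non-Hermitian matrix models: diagrammatic approach. arXiv:1801.02526, 2018.

\bibitem[\'Swieca(2021)]{Swieca}
M.~\'Swieca. The Matsumoto--Yor property in free probability via subordination
and Boolean cumulants. arXiv:2109.12545, 2021.

\bibitem[Sz.-Nagy(1947)]{SzNagy}
B.~Sz.-Nagy. On uniformly bounded linear transformations in Hilbert space.
\emph{Acta Sci. Math. (Szeged)} 11 (1947), 152--157.

\bibitem[Szpojankowski(2017)]{Szpojankowski}
K.~Szpojankowski. On the Matsumoto--Yor property in free probability.
\emph{J. Math. Anal. Appl.} 445 (2017), 374--393.

\bibitem[Texier and Majumdar(2013)]{TexierMajumdar}
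C.~Texier and S.~N.~Majumdar. Wigner time-delay distribution in chaotic cavities
and freezing transition. \emph{Phys. Rev. Lett.} 110 (2013), 250602.

\bibitem[Voiculescu(1999)]{Voiculescu}
D.~Voiculescu. The analogues of entropy and of Fisher's information measure in
free probability theory VI: liberation and mutual free information.
\emph{Adv. Math.} 146 (1999), 101--166.

\end{thebibliography}

\end{document}
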